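# A BERNOULLI-LIKE ALGORITHM WITH A DATA-INDEPENDENT OPERATION COUNT FOR MATRIX POLYNOMIAL EQUATIONS IN MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0,\dots,A_n$ be nonnegative $m\times m$ matrices whose sum has row sums at most one. We show that the minimal nonnegative solution of $G=\sum_i A_iG^i$ can be computed with error at most $\epsilon$, in the infinity norm, in $\tilde O(m^3n)+O(mn\log(mn)\log\log(1/\epsilon))$ operations, whatever the entries of the matrices. The model is exact real arithmetic with comparisons and at most $m^2n$ root extractions, each needed only within a factor of two. If the sum is irreducible and stochastic and the drift is nonzero, the algorithm converges quadratically to $G$ at a universal rate. After an initialization, $k$ steps of $O(mn\log(mn))$ operations each determine an approximation with error at most $2^{-2^k}$. No breakdown can occur. Rounding errors are not analyzed.

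**Key words.** polynomial matrix equations, Markov chains, quadratic convergence, arithmetic complexity, Blaschke products.

**AMS subject classifications.** 15A24, 60J22, 65F15, 68Q25.

## 1. Introduction.

This paper bounds the work needed to approximate the minimal nonnegative solution of

$$G=\sum_{i=0}^nA_iG^i. \tag{1.1}$$

Here $n\ge2$, the $m\times m$ matrices $A_i$ are nonnegative, and $A=\sum_iA_i$ satisfies $A\boldsymbol e\le\boldsymbol e$, with $\boldsymbol e$ the vector of ones. The entries of $G$ are the first passage probabilities of a Markov chain of M/G/1 type [21]. Chains of G/M/1 type lead to the dual equation

$$R=\sum_{i=0}^nR^iA_i. \tag{1.2}$$

When $A$ is irreducible and stochastic, with stationary vector $\boldsymbol\pi$, the *drift* is $d=\boldsymbol\pi^T\sum_i(i-1)A_i\boldsymbol e$. For (1.1), positive recurrence corresponds to $d<0$.

He, Meini, Rhee and Sohraby [14] solve (1.1), for $d<0$, by repeatedly squaring a companion pencil. Each step costs $O(m^3n+m^2n\log n)$ operations. Provided that certain intermediate matrices are nonsingular, the error after $k$ steps is $O(\sigma_1^{2^k})$ for any $\sigma_1>\sigma$, where $1/\sigma$ is the least modulus of a zero of $\det(zI-\sum_iA_iz^i)$ outside the unit disk. The shift of [13] improves the ratio. In both cases the ratio depends on the data and can be arbitrarily close to one.

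The rates of logarithmic and cyclic reduction [18, 2] and of later doubling algorithms [19] also depend on a spectral gap. Convergence is in general only linear in the null recurrent case [7]. A shift can restore quadratic convergence there [12], again with a ratio that depends on the problem. Newton's method [17] has been made much cheaper per step in [23]. The best worst-case bounds that we know for general data are those for Newton's method in [10, 26]. They are polynomial in the bit length of the coefficients and in $\log(1/\epsilon)$, and the bound in [26] holds in the Turing model.

We remove the dependence on the data from the operation count. By *ops* we mean exact arithmetic operations and comparisons on real numbers, with FFT-based polynomial multiplication as in [14]. We also use at most $m^2n$ extractions of roots $x^{1/j}$, with $x>0$ and $j\le mn$, each within a factor of two. We write $\|\cdot\|$ for the infinity norm, and $\tilde O$ hides a fixed power of $\log(mn)$. The results are the following.

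- Let $A$ be irreducible and stochastic with $d\neq0$, which covers the setting of [14]. We construct approximations $G^{(k)}$, with no breakdown, such that
$$\|G-G^{(k)}\|\le2^{-2^k},\qquad k\ge0 .$$
A step costs $O(mn\log(mn))$ ops. The initialization and the final formation of $G^{(k)}$ cost $\tilde O(m^3n)$ ops (Theorem 4.1).
- For all nonnegative data with $A\boldsymbol e\le\boldsymbol e$, including null recurrent, periodic and reducible chains, a matrix $\tilde G$ with $\|G-\tilde G\|\le\epsilon\le1/4$ is computed in
$$\tilde O(m^3n)+O\big(mn\log(mn)\log\log(1/\epsilon)\big)\ \text{ops} \tag{1.3}$$
(Theorem 4.3).

Up to logarithmic factors, the first term of (1.3) is the cost of one step of [14]. The bounds concern the error itself, not a residual. No bound of this kind holds for the algorithm of [14], with or without the shift (Proposition 6.1). Our results are about exact arithmetic: we make no claim on numerical stability or bit complexity, and we report no experiments.

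The method squares a function $\gamma(G)$ instead of $G$. Up to a constant factor, $\gamma$ is a Blaschke product built from the data, and it separates the zeros inside the unit disk from those outside by a margin that depends only on $m$. This is possible because the eigenvalues of a substochastic matrix approach the unit circle only nontangentially, at roots of unity of small order. An interpretation through hitting probabilities then turns the separation into an error bound with no condition number.

Several ingredients come from earlier work. Spectral and invariant subspace methods for (1.1) appear in [11, 1]. Splitting a polynomial by iterating in its quotient algebra is due to Cardinal [6]; see also [4]. Estimating moduli of zeros by the Newton polygon goes back to Ostrowski [22]. Rational maps that speed up spectral splitting are studied in [20], and doubly logarithmic bounds for polynomial zeros in [25]. The invariant polygon in Lemma 2.2 is that of Dmitriev and Dynkin [8], and the qualitative content of that lemma is implicit in Karpelevich's theorem [15]; see [28] for recent related work. The Wiener algebra is used to bound powers of stochastic matrices in [27], and the martingale of Section 4 is used for one-counter automata in [5].

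Section 2 presents the algorithm for strictly substochastic data, and Section 3 counts its operations. Sections 4 and 5 apply it to (1.1) and (1.2). Section 6 compares it with the algorithm of [14]. Appendix A collects the results on fast polynomial arithmetic that we use.

## 2. The basic algorithm.

Put $N=mn$. Let $B_0,\dots,B_n$ be nonnegative $m\times m$ matrices with

$$\|B_0+\dots+B_n\|<1. \tag{2.1}$$

None of the estimates below depends on how close this norm is to one. Let $H$ be the minimal nonnegative solution of $H=\sum_iB_iH^i$, and define

$$P(z)=zI-\sum_{i=0}^nB_iz^i,\qquad a(z)=\det P(z).$$

Consider the walk on $\mathbb Z\times\{1,\dots,m\}$ that moves from level $l$ and phase $i$ to level $l+h-1$ and phase $j$ with probability $(B_h)_{ij}$, and is killed with the remaining probability. Then $H$ is its matrix of first passage to the next lower level [21], so $\|H\|<1$.

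**LEMMA 2.1.** *The polynomial $a$ has no zeros on the unit circle, and its zeros in the unit disk are the eigenvalues of $H$. There are a nonsingular matrix $\Gamma$ and matrices $F_l$ with $\|F_l\|\le1$ such that*

$$zP(z)^{-1}=\sum_{l\in\mathbb Z}F_l\,\Gamma z^l,\qquad|z|=1. \tag{2.2}$$

*Moreover, $P(z)^{-1}-(zI-H)^{-1}\Gamma$ has no poles in the closed unit disk.*

*Proof.* By (2.1), the series $zP(z)^{-1}=\sum_{t\ge0}(\sum_iB_iz^{i-1})^t$ converges absolutely on the circle. Its coefficient of $z^l$ is the matrix of expected numbers of visits to level $l$, starting from level $0$. Let $\Gamma$ be this coefficient for $l=0$. If $\Psi$ is the matrix of first return to level $0$, then $\Gamma=I+\Psi\Gamma$, so $\Gamma$ is nonsingular.

Let $F_l$ be the substochastic matrix giving the phase at the first visit to level $l$, with $F_0=I$. The strong Markov property gives (2.2). Since the walk descends one level at a time, $F_{-l}=H^l$ for $l\ge0$. Hence

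$$P(z)^{-1}=(zI-H)^{-1}\Gamma+\sum_{l\ge1}F_l\Gamma z^{l-1}$$

in an annulus around the circle, and the last series is analytic on the closed disk. Finally, the poles of $P^{-1}$ are exactly the zeros of $a$. □

The next lemma locates the eigenvalues of $H$.

**LEMMA 2.2.** *For every eigenvalue $\lambda$ of $H$ there is $q\in\{1,\dots,m\}$ such that*

$$|1-\lambda^q|\le m^2(1-|\lambda|^q).$$

*Proof.* If $\lambda\ge0$, take $q=1$. If $\lambda<0$, then $m\ge2$ and we take $q=2$. Now let $\lambda=\rho e^{\mathrm i\theta}$ be nonreal, with eigenvector $x$. Let $\Pi\subset\mathbb C$ be the convex hull of $0,x_1,\dots,x_m$. Since $H$ is substochastic, $\lambda\Pi\subset\Pi$. For $x_i\ne0$, the points $\lambda^jx_i$, $j\ge0$, do not lie in a closed half-plane bounded by a line through $0$. Thus $0$ is interior to $\Pi$, and $\Pi$ has at most $m$ sides.

Let the sides have lengths $\ell_j$ and outer normals $e^{\mathrm i\theta_j}$, and scale $x$ so that $\sum_j\ell_j=1$. The support function $\psi(t)=\max_{z\in\Pi}\operatorname{Re}(ze^{-\mathrm it})$ satisfies $\psi''+\psi=\sum_j\ell_j\delta_{\theta_j}$. Therefore

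$$(1-q^2)\hat\psi_q=\hat\ell_q,\qquad\text{where}\quad\hat\psi_q=\int_0^{2\pi}\psi(t)e^{\mathrm iqt}dt,\quad\hat\ell_q=\sum_j\ell_je^{\mathrm iq\theta_j}.$$

In particular $\hat\psi_0=1$ and $\hat\ell_1=0$. The inclusion $\lambda\Pi\subset\Pi$ says that $\psi(t)-\rho\psi(t-\theta)\ge0$. The Fourier coefficients of a nonnegative function are bounded by the zeroth one, so

$$|1-\rho e^{\mathrm iq\theta}|\,|\hat\psi_q|\le1-\rho. \tag{2.3}$$

The Fejér kernel $\sum_{|q|\le m}(1-\frac{|q|}{m+1})e^{\mathrm iqt}$ is nonnegative and equals $m+1$ at $t=0$. Evaluating it at the differences $\theta_j-\theta_{j'}$ gives

$$\sum_{|q|\le m}\Big(1-\frac{|q|}{m+1}\Big)|\hat\ell_q|^2\ge(m+1)\sum_j\ell_j^2\ge1+\frac1m.$$

The term $q=0$ equals $1$, and the other weights add up to $m$. Hence $|\hat\ell_q|\ge1/m$ for some $2\le q\le m$. For this $q$, (2.3) yields

$$4\rho\sin^2(q\theta/2)\le|1-\rho e^{\mathrm iq\theta}|^2\le m^2(q^2-1)^2(1-\rho)^2.$$

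By the inequality of arithmetic and geometric means, $1-\rho^q\ge q\rho^{(q-1)/2}(1-\rho)$. Consequently

$$|1-\lambda^q|^2=(1-\rho^q)^2+4\rho^q\sin^2(q\theta/2)\le\big(1+m^2(q^2-1)\big)(1-\rho^q)^2\le m^4(1-\rho^q)^2.\qquad\square$$

We now build the function to be squared. Let $z_1,\dots,z_{N'}$ be the zeros of $a$, with multiplicities, so that $1\le N'\le N$. For $q=1,\dots,m$ set

$$a_q(w)=\prod_j(w-z_j^q),\qquad c_q(\zeta)=(1+\zeta)^{N'}a_q\Big(\frac{1-\zeta}{1+\zeta}\Big). \tag{2.4}$$

Since $z_j^q\ne\pm1$, the polynomial $c_q$ has degree $N'$, and its zeros are the nonzero numbers $(1-z_j^q)/(1+z_j^q)$.

The *Newton polygon* of a polynomial $\sum_ic_i\zeta^i$ is the upper boundary of the convex hull of the points $(i,\log|c_i|)$ with $c_i\ne0$. An edge joining abscissas $i<j$ has *radius* $|c_i/c_j|^{1/(j-i)}$. Let the list $\mathcal R_q$ contain, for each edge of the polygon of $c_q$, a positive number within a factor of two of its radius. Define

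$$\beta(z)=z^N\prod_{q=1}^m\prod_{r\in\mathcal R_q}\frac{(r+1)z^q+(r-1)}{(r+1)+(r-1)z^q},\qquad\eta=\frac1{15m^2}. \tag{2.5}$$

This is a Blaschke product of degree $\nu\le N+Nm(m+1)/2\le2m^2N$.

**LEMMA 2.3.** *Every eigenvalue $\lambda$ of $H$ satisfies $|\beta(\lambda)|\le1-3\eta$.*

*Proof.* Take $q$ from Lemma 2.2, and put $w=\lambda^q$ and $\zeta=(1-w)/(1+w)$. Then $c_q(\zeta)=0$ and

$$\frac{\operatorname{Re}\zeta}{|\zeta|}=\frac{1-|w|^2}{|1-w|\,|1+w|}\ge\frac{1-|w|}{|1-w|}\ge\frac1{m^2}.$$

Some edge has radius in $[|\zeta|/3,3|\zeta|]$. Suppose otherwise. The radii increase from left to right, so there is a vertex $i$ with all radii on its left below $|\zeta|/3$ and all radii on its right above $3|\zeta|$. By concavity, the coefficients of $c_q$ then satisfy $|c_j\zeta^j|<3^{-|j-i|}|c_i\zeta^i|$ for $j\ne i$. Since $2\sum_{l\ge1}3^{-l}=1$, this contradicts $c_q(\zeta)=0$.

Hence some $r\in\mathcal R_q$ satisfies $1/6\le r/|\zeta|\le6$. The corresponding factor of $\beta(\lambda)$ equals $(r-\zeta)/(r+\zeta)$, and

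$$1-\Big|\frac{r-\zeta}{r+\zeta}\Big|^2=\frac{4r\operatorname{Re}\zeta}{|r+\zeta|^2}\ge\frac{4r|\zeta|}{m^2(r+|\zeta|)^2}\ge\frac{24}{49m^2}.$$

This factor therefore has modulus at most $1-1/(5m^2)$. The other factors have modulus at most one. □

Let $u$ be the numerator in (2.5), including $z^N$, and let $v$ be $1-\eta$ times the denominator. Thus $\gamma=u/v=\beta/(1-\eta)$. Put

$$k_0=8+\lceil\log_2(m^4n)\rceil,\qquad t_k=2^{k_0+k},\qquad u_k=u^{t_k}\bmod a,\qquad v_k=v^{t_k}\bmod a.$$

A step of the algorithm is

$$u_{k+1}=u_k^2\bmod a,\qquad v_{k+1}=v_k^2\bmod a. \tag{2.6}$$

To recover a matrix from $(u_k,v_k)$, let $y_k=v_k(v_k-u_k)^{-1}\bmod a$. Write $y_k(z)/a(z)=\sum_{l\ge0}s_lz^{-l-1}$ at infinity, and $\operatorname{adj}P(z)=\sum_lQ_lz^l$. Then set

$$K_j=\sum_{l=0}^{N-n}s_{l+j}Q_l\quad(j=0,1),\qquad X^{(k)}=K_1K_0^{-1}. \tag{2.7}$$

**REMARK 2.4** (Relation with the Bernoulli-like iteration). Suppose that $B_n$ is nonsingular. Let $\mathcal M$ be the block companion matrix of $P$, and let $\boldsymbol g$ be the block column with entries $I,H,\dots,H^{n-1}$. Then $\mathcal M\boldsymbol g=\boldsymbol gH$ and $a(\mathcal M)=0$. The matrices $C^{(k)}=u_k(\mathcal M)$ and $D^{(k)}=v_k(\mathcal M)$ therefore satisfy

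$$C^{(k)}\boldsymbol g=D^{(k)}\boldsymbol g\,\gamma(H)^{t_k}.$$

This is the relation of [14, Theorem 2.1], with $\gamma(H)$ in place of $H$. Here the pair is stored in at most $2mn$ numbers, and a step involves no matrix inversion.

**THEOREM 2.5.** *Assume (2.1). For every $k\ge0$, the polynomial $v_k-u_k$ is invertible modulo $a$, the matrix $K_0$ is nonsingular, and*

$$\|H-X^{(k)}\|\le2^{-2^k-1}.$$

*Proof.* We first estimate the powers of $\gamma$. For a function $f=\sum_lf_lz^l$ on the unit circle, let $\|f\|_W=\sum_l|f_l|$. This norm is submultiplicative. Hardy's inequality [9, Chapter 3] states that $\sum_{l\ge0}|g_l|/(l+1)\le\frac12\int_0^{2\pi}|g(e^{\mathrm it})|\,dt$ for $g\in H^1$. For a Blaschke product $f$, the integral of $|f'|$ over the circle is $2\pi\deg f$. Taking $g=f'$ gives

$$\|f\|_W\le1+\pi\deg f. \tag{2.8}$$

Let $W=\beta(H)$ have eigenvalues $w_1,\dots,w_m$, and put $M=9m^2N$. Since $\|H\|\le1$, (2.8) gives $\|W-w_iI\|\le2+\pi\nu\le M$. By the Cayley–Hamilton theorem and Newton's interpolation formula,

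$$W^t=\sum_{j=0}^{m-1}\omega_j\prod_{i\le j}(W-w_iI),$$

where $\omega_j$ is the divided difference of $w^t$ at $w_1,\dots,w_{j+1}$. It is a sum of $\binom tj$ monomials of degree $t-j$ in these points. By Lemma 2.3,

$$\|W^t\|\le\sum_{j\le\min(t,m-1)}\binom tj(1-3\eta)^{t-j}M^j\le(M/\eta)^{m-1}(1-2\eta)^t.$$

Hence $\|\gamma(H)^t\|\le(M/\eta)^{m-1}e^{-\eta t}$. On the circle we have $1/\beta=\bar\beta$, so (2.8) also gives

$$\|\gamma^{-t}\|_W\le e^{-\eta t}(1+\pi t\nu)\le tMe^{-\eta t}\le(M/\eta)e^{-\eta t/2}.$$

Both quantities are thus at most $(135m^5n)^me^{-\eta t/2}$. Now $m\ln(135m^5n)\le m(5m+n)\le3.5m^2n$, while $\eta t_0/2\ge8m^2n$. So both are below $1/32$ for $t=t_0$. By submultiplicativity,

$$\|\gamma(H)^{t_k}\|\le\xi,\qquad\|\gamma^{-t_k}\|_W\le\xi,\qquad\text{where }\xi=32^{-2^k}. \tag{2.9}$$

Next, write $t=t_k$ and $\chi=v^t/(v^t-u^t)=1/(1-\gamma^t)$. At a zero of $a$ in the disk, $v\ne0$ and $|\gamma|<1$ by Lemmas 2.1 and 2.3. For $|z|\ge1$, we have $u(z)\ne0$ and

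$$|v(z)/u(z)|\le(1-\eta)|z|^{-N}. \tag{2.10}$$

Thus $v^t-u^t$ vanishes at no zero of $a$, which proves the first assertion.

The function $\chi-y_k$ is $a$ times a rational function that is regular at the zeros of $a$. Since $aP^{-1}$ is a polynomial, $(\chi-y_k)P^{-1}$ is regular at those zeros. By (2.7), $K_j$ is the coefficient of $z^{-1}$ at infinity of $z^jy_kP^{-1}$, that is, the sum of its finite residues. Therefore

$$K_j=\sum_{a(z)=0}\operatorname{Res}\ z^j\chi(z)P(z)^{-1},\qquad j=0,1.$$

By Lemma 2.1, the zeros in the disk contribute $H^j\chi(H)\Gamma$. By (2.10), $\chi$ is analytic for $|z|\ge1$ and is $O(z^{-N})$ at infinity. Also $P(z)^{-1}=O(z^{N-n-1})$, so $z^j\chi P^{-1}=O(z^{-2})$. In view of (2.2), the zeros outside the disk contribute

$$-\frac1{2\pi\mathrm i}\oint_{|z|=1}z^j\chi(z)P(z)^{-1}dz=-\sum_{l\in\mathbb Z}\chi_{-l-j}F_l\,\Gamma,$$

where the $\chi_l$ are the Fourier coefficients of $\chi$. The factor $\Gamma$, which may be arbitrarily large, is common to both contributions:

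$$K_j=(H^j+E_j)\Gamma,\qquad E_j=H^j(\chi(H)-I)-\sum_l\chi_{-l-j}F_l.$$

We have $\chi(H)-I=\sum_{i\ge1}\gamma(H)^{it}$, and $\chi=-\sum_{i\ge1}\gamma^{-it}$ on the circle. Since $\|F_l\|\le1$, (2.9) gives $\|E_j\|\le2\xi/(1-\xi)<1$. Hence $K_0$ is nonsingular, and

$$\|X^{(k)}-H\|=\|(E_1-HE_0)(I+E_0)^{-1}\|\le\frac{4\xi}{1-3\xi}\le5\xi\le2^{-2^k-1}.\qquad\square$$

We summarize the construction.

**ALGORITHM 2.6.**

INPUT: Matrices $B_0,\dots,B_n$ and an integer $k\ge0$.

OUTPUT: The approximation $X^{(k)}$ of $H$.

COMPUTATION:

1. Compute $a=\det P$ and $\operatorname{adj}P$.
2. For $q=1,\dots,m$, compute $c_q$ from (2.4) and the list $\mathcal R_q$.
3. Form $u$ and $v$, and square each of them $k_0$ times modulo $a$ to obtain $u_0$ and $v_0$.
4. Apply (2.6) $k$ times.
5. Compute $X^{(k)}$ from (2.7).

## 3. The computational cost.

The zeros of $a$ are never computed, and the number of steps is known in advance. In particular, part 5 of the algorithm is executed only once.

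**THEOREM 3.1.** *Assume (2.1). Parts 1–3 of Algorithm 2.6 take $\tilde O(m^3n)$ ops and at most $m^2n$ root extractions. Each step (2.6) takes $O(N\log N)$ ops. Part 5 takes $O(m^3n+N\log^2N)$ ops.*

*Proof.* We use facts (A1)–(A3) of Appendix A. Part 1 costs $\tilde O(m^3n)$ ops by (A3).

For part 2, the expansion $a'/a=\sum_{l\ge0}p_lz^{-l-1}$ gives the power sums $p_l=\sum_jz_j^l$, $l\le mN$, in $\tilde O(mN)$ ops. The power sums of the zeros of $a_q$ are $p_q,p_{2q},\dots$, so each $a_q$, and then $c_q$, costs $\tilde O(N)$ ops. The Newton polygon is found by a left-to-right scan with $O(N)$ comparisons of radii. Two radii are compared by raising both to an integer power at most $N^2$, which takes $O(\log N)$ ops and no logarithms or roots. Each of the $m$ polygons has at most $N$ edges, and each edge needs one root extraction.

In part 3, the polynomials $u$ and $v$ have degree at most $2m^2N$. Forming them and reducing them modulo $a$ costs $\tilde O(m^2N)=\tilde O(m^3n)$ ops. Each squaring modulo $a$ costs $O(N\log N)$ ops, and $k_0=O(\log N)$.

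In part 5, computing $y_k$ and $s_0,\dots,s_{N-n+1}$ costs $O(N\log^2N)$ ops. The sums in (2.7) cost $O(m^2N)$ ops, and the linear system costs $O(m^3)$ ops. □

## 4. Algorithm for G.

We reduce (1.1) to the case (2.1) in two ways. Both produce a very small margin in (2.1), which is harmless because Theorems 2.5 and 3.1 do not involve that margin.

Let $\alpha$ be the smallest positive number among the entries of $A_0,\dots,A_n$ and of $\boldsymbol e-A\boldsymbol e$. Put

$$\mu=m\alpha^{-m},\qquad b=3n\mu.$$

Let $(\ell_t,\phi_t)$ be the walk of Section 2 for the matrices $A_i$, started at level $1$, and let $\tau$ be the time at which it first reaches level $0$. Suppose that a target, consisting of a set of phases and possibly of killing, is accessible from every phase. It is then hit within any $m$ consecutive steps with conditional probability at least $\alpha^m$. So its mean hitting time, and its mean return time, are at most $\mu$.

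Suppose for the moment that $A$ is irreducible and stochastic, and let $\boldsymbol w=\sum_i(i-1)A_i\boldsymbol e$. The equation $(I-A)\boldsymbol h=\boldsymbol w-d\boldsymbol e$ is solved by taking for $h_i$ the expected sum of $w_{\phi_t}-d$ before the first visit to phase $1$, starting from phase $i$. Each term has modulus at most $n$. After adding a constant, we may thus assume $0\le h_i\le2n\mu$. The process $Z_t=\ell_t+h_{\phi_t}$ has increments $Y_t=Z_{t+1}-Z_t$ with

$$\mathbb E[Y_t\mid\text{past}]=d,\qquad|Y_t|\le b,\qquad|Y_t-d|\le b. \tag{4.1}$$

Moreover $|d|\le b$, $Z_0\le b$, and $Z_t\ge0$ for $t\le\tau$. When $\tau$ is finite, $|Z_\tau-Z_0|\le b$.

**THEOREM 4.1.** *Let $A$ be irreducible and stochastic, with $d\ne0$. Put $s=1-d/(4b^2)$, apply Algorithm 2.6 to $B_i=s^{i-1}A_i$, and set $G^{(k)}=sX^{(k)}$. Then no breakdown occurs, the cost bounds of Theorem 3.1 hold, and*

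$$\|G-G^{(k)}\|\le2^{-2^k}\qquad\text{for all }k\ge0.$$

*Proof.* Let $\theta=\ln s$. Then $\theta d<0$ and $|\theta|\le|d|/(2b^2)\le1/(2b)$. Put $\Lambda=\operatorname{diag}(s^{h_i})$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (4.1) shows that the $j$th row sum of $\Lambda^{-1}(\sum_iB_i)\Lambda$ is

$$\mathbb E[e^{\theta Y_0}\mid\phi_0=j]\le1+\theta d+\theta^2b^2<1.$$

So the matrices $\Lambda^{-1}B_i\Lambda$ satisfy (2.1), and their minimal solution is $s^{-1}\Lambda^{-1}G\Lambda$. A similarity leaves $a$ unchanged, and it transforms $\operatorname{adj}P$, $K_j$ and $X^{(k)}$ by the same similarity. Theorem 2.5 therefore applies and gives

$$\|G-G^{(k)}\|\le s\,\|\Lambda\|\,\|\Lambda^{-1}\|\,2^{-2^k-1}.$$

As $b\ge6$, we have $s\|\Lambda\|\|\Lambda^{-1}\|\le\frac{25}{24}e^{1/2}<2$. Computing $d$, $s$ and the $B_i$ takes $O(m^3+m^2n)$ ops, and $\Lambda$ is not needed. □

For arbitrary data we use killing instead of scaling. For $0<\delta<1$, let $G_\delta$ be the minimal nonnegative solution for the coefficients $(1-\delta)A_i$.

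**LEMMA 4.2.** *If $A_i\ge0$ and $A\boldsymbol e\le\boldsymbol e$, then $\|G-G_\delta\|\le50\,b^5\delta^{1/9}$.*

*Proof.* We have $(G_\delta)_{ij}=\mathbb E_i[(1-\delta)^\tau;\ \tau<\infty,\ \phi_\tau=j]$, where the subscript denotes the initial phase. Hence

$$\|G-G_\delta\|=\max_i\mathbb E_i[1-(1-\delta)^\tau;\ \tau<\infty]. \tag{4.2}$$

First let $A$ be irreducible and stochastic, and put $y=\delta^{-1/9}$. We show that (4.2) is at most $130b^4/y$. We may assume $y>130b^4$, and we distinguish three cases.

*Case 1: $|d|\ge y^{-2}$.* If $\tau=t\ge2b/|d|$, then $|Z_t-Z_0-dt|\ge|d|t/2$. By (4.1) and Azuma's inequality, $\mathbb P(\tau=t)\le2e^{-d^2t/(8b^2)}$ for such $t$. Using $\sum_tte^{-ct}\le c^{-2}$, we get

$$\mathbb E[\tau;\ \tau<\infty]\le2b/|d|+128b^4/d^4\le130b^4y^8.$$

Since $1-(1-\delta)^\tau\le\delta\tau$, the claim follows.

*Case 2: every closed path of phases has total level change zero.* Given the initial phase, the level is then a function of the current phase. So $\tau$ is either always infinite or the hitting time of a nonempty set of phases. Thus (4.2) is at most $\delta\mu$.

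*Case 3: $|d|<y^{-2}$, and some closed path has nonzero level change.* Such a path can be chosen of length at most $m$. The increments of $Z$ along it add up to a nonzero integer, so one of them has modulus at least $1/m$. Hence $\mathbb E[Y_t^2\mid\phi_t=j]\ge\alpha/m^2$ for some phase $j$.

Let $S$ be the smaller of $\tau$ and the first time at which $Z_t\ge y$. Let $S'$ be $S$ truncated at a fixed time, and let $V$ count the visits to $j$ before $S'$. The waiting times for successive visits have conditional means at most $\mu$, so $\mathbb ES'\le\mu(\mathbb EV+1)$. Summing the identity $\mathbb E[Z_{t+1}^2-Z_t^2\mid\text{past}]=2dZ_t+\mathbb E[Y_t^2\mid\text{past}]$ over $t<S'$ gives

$$(y+b)^2\ge\frac\alpha{m^2}\mathbb EV-\frac2y\mathbb ES'\ge\Big(\frac\alpha{m^2\mu}-\frac2y\Big)\mathbb ES'-1.$$

Here $\alpha/(m^2\mu)\ge b^{-3}\ge4/y$. Removing the truncation, we obtain $\mathbb ES\le4b^3y^2$. Optional stopping then gives

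$$y\,\mathbb P(S<\tau)\le\mathbb EZ_S\le b+|d|\,\mathbb ES\le5b^3.$$

So (4.2) is at most $\delta\,\mathbb ES+\mathbb P(S<\tau)\le9b^3/y$.

For general $A$, let $T$ be the first time at which the walk is killed or its phase lies in an irreducible class on which $A$ is stochastic. Then $\mathbb ET\le\mu$, and the level at time $T$ is at most $1+(n-1)T$. On such a class, the bound just proved shows that the $l$th powers of the restrictions of $G$ and $G_\delta$ differ by at most $130\,l\,b^4\delta^{1/9}$ in norm. The strong Markov property at $T$ now bounds (4.2) by

$$\delta\mu+130\,n\mu\,b^4\delta^{1/9}\le50\,b^5\delta^{1/9}.\qquad\square$$

**THEOREM 4.3.** *Let $A_i\ge0$, $A\boldsymbol e\le\boldsymbol e$ and $0<\epsilon\le1/4$. Apply Algorithm 2.6 with*

$$B_i=(1-\delta)A_i,\qquad\delta=\Big(\frac\epsilon{100\,b^5}\Big)^9,\qquad k=\lceil\log_2\log_2(1/\epsilon)\rceil.$$

*Then no breakdown occurs and $\|G-X^{(k)}\|\le\epsilon$. The total cost is*

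$$\tilde O(m^3n)+O\big(mn\log(mn)\log\log(1/\epsilon)\big)$$

*ops and at most $m^2n$ root extractions. The implied constants are absolute.*

*Proof.* Lemma 4.2 gives $\|G-G_\delta\|\le\epsilon/2$, and Theorem 2.5 gives $\|G_\delta-X^{(k)}\|\le\epsilon/2$. Computing $\alpha$, $\delta$ and the $B_i$ takes $O(m^2n)$ ops. The integer $k$ is found by squaring $1/2$ until the result is at most $\epsilon$. The remaining cost is given by Theorem 3.1. □

**REMARK 4.4** (Avoiding root extractions). In the setting of Theorem 4.3, the number $\zeta$ in the proof of Lemma 2.3 satisfies $\delta/2\le|\zeta|\le m^2$. Edges with radius outside $[\delta/6,3m^2]$ can therefore be discarded. Each remaining radius can be located between consecutive powers of two by bisection on the exponent. This takes $O(\log\log(6m^2/\delta))$ tests of $O(\log N)$ ops each. With arithmetic operations and comparisons alone, the total cost is thus

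$$\tilde O(m^3n)+O\big(m^2n\log(mn)\log\log(1/(\alpha\epsilon))\big).$$

We do not know whether the dependence on $\alpha$ can be removed in that model.

## 5. Algorithm for R.

Let $A$ be irreducible and stochastic, and let $D=\operatorname{diag}(\boldsymbol\pi)$. We use the duality of [24]. The matrices $A_i^*=D^{-1}A_i^TD$ are nonnegative, their sum is irreducible and stochastic, and their drift is $d$. The map $R\mapsto D^{-1}R^TD$ is an order-preserving bijection from the nonnegative solutions of (1.2) to those of (1.1) with coefficients $A_i^*$. Applying Theorem 4.3 to these coefficients and transforming back gives the following result.

**COROLLARY 5.1.** *Let $A$ be irreducible and stochastic, let $R$ be the minimal nonnegative solution of (1.2), and let $0<\epsilon\le1/4$. At the cost stated in Theorem 4.3, one can compute $\tilde R$ such that*

$$\sum_{i=1}^m\pi_i\,|R_{ij}-\tilde R_{ij}|\le\epsilon\,\pi_j,\qquad j=1,\dots,m.$$

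If $d\ne0$, Theorem 4.1 likewise gives a sequence $R^{(k)}$ that satisfies this inequality with $\epsilon=2^{-2^k}$.

## 6. Comparison with the shifting technique.

We show that Theorem 4.1 cannot be obtained by a sharper analysis of the algorithm of [14]. For $n=2$ and $A_1=0$, that algorithm starts from $U_0=S_0=0$, $W_0=I$, $V_0=A_2$. With $Y_k=I+U_k+A_0S_k$, it computes

$$\begin{aligned}U_{k+1}&=U_k-V_kY_k^{-1}A_0W_k,&W_{k+1}&=W_kY_k^{-1}A_0W_k,\\S_{k+1}&=S_k-W_kY_k^{-1}V_k,&V_{k+1}&=V_kY_k^{-1}V_k,\end{aligned}$$

and its $k$th approximation is $(I+U_k)^{-1}A_0$. The shifted version chooses a stochastic matrix $E$ of rank one. It runs the same recursion on $(I-A_2E)^{-1}A_0(I-E)$ and $(I-A_2E)^{-1}A_2$, and adds $E$ to the result.

**PROPOSITION 6.1.** *For every $k$ there are coefficients with $m=4$, $n=2$, $A$ irreducible and stochastic, and $d=-1/3$, with the following property. Without a shift, and with any shift $E$, the $k$th approximation above is either undefined or has error at least $1/2$.*

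*Proof.* For $0<p<1/2$ let

$$\bar A_0=\begin{bmatrix}0&0\\p&1-p\end{bmatrix},\qquad\bar A_2=\begin{bmatrix}1-2p&2p\\0&0\end{bmatrix}.$$

The drift is $-1/3$, so the minimal solution is stochastic. Let $\bar X$ be the $k$th unshifted approximation for the coefficients $\vartheta\bar A_0$ and $\vartheta\bar A_2$, and let $\bar G$ be the corresponding minimal solution.

At $p=0$ and $\vartheta=1$, all $Y_j$ equal $I$, all $U_j$ vanish, and the first row of $\bar X$ is zero. By continuity, this row has absolute sum at most $1/4$ when $p$ and $1-\vartheta$ are small. Fix such a $p>0$. Then take $\vartheta<1$ so close to $1$ that the first row of $\bar G$ has sum at least $3/4$. This gives $\|\bar G-\bar X\|\ge1/2$.

Let $T$ be the symmetric stochastic $2\times2$ matrix with eigenvalues $1$ and $\vartheta$. Put $A_0=\bar A_0\otimes T$, $A_1=0$ and $A_2=\bar A_2\otimes T$. These coefficients have the required properties. The matrix $J=I_2\otimes[1,\,-1]$ satisfies

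$$JA_0=\vartheta\bar A_0J,\qquad JA_2=\vartheta\bar A_2J,\qquad JE=0.$$

Such intertwining relations are preserved by sums, products, inverses and limits. Hence $JG=\bar GJ$, and $J\tilde G=\bar XJ$ for the $k$th approximation $\tilde G$, shifted or not. It follows that

$$2\|G-\tilde G\|\ge\|J(G-\tilde G)\|=2\|\bar G-\bar X\|\ge1.\qquad\square$$

On all these problems, Theorem 4.1 guarantees an error of at most $2^{-64}$ after six steps.

## Appendix A. Fast polynomial computations.

The following bounds hold in exact arithmetic. For (A1) and (A2), see [3, Chapter 1].

**(A1)** Multiplication and division with remainder of polynomials of degree at most $L$ cost $O(L\log L)$ ops. So does the computation of $L$ terms of a quotient of power series. The product of at most $L$ polynomials of total degree at most $L$ costs $O(L\log^2L)$ ops, as does inversion modulo a polynomial of degree at most $L$.

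**(A2)** A monic polynomial of degree $L$ can be recovered from the first $L$ power sums of its zeros in $O(L\log L)$ ops. A shift of the variable has the same cost. So does the substitution in (2.4), which is a composition of shifts, scalings and a reversal of the coefficients.

**(A3)** The determinant [16] and the inverse [29] of a nonsingular $m\times m$ polynomial matrix of degree at most $n$ can be computed deterministically in $\tilde O(m^3n)$ ops. Multiplying the $m^2$ entries of the inverse by the determinant gives the adjugate within the same bound.
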